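# Solving Jaccard-weighted dense subgraph discovery exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dense group in a temporal network usually changes from one snapshot to the next. Wickrama Arachchi and Tatti track such a group by choosing one subgraph per snapshot and maximizing the total density plus a multiple of the pairwise Jaccard indices. This problem is NP-hard, and exhaustive search on $k$ snapshots with $n$ nodes takes $2^{nk}$ time. We ask how fast the cost of an exact solution must grow with $k$, and show that the exponent needs to grow only logarithmically: a randomized algorithm finds the optimum in $2^{O(n\log n\log k)}$ time. If the optimal subgraphs have sizes within a constant factor of each other, the time is $k^{O(n)}$. We prove that $k^{o(n)}$ is impossible even in this case, assuming the Exponential Time Hypothesis. If only snapshots at most $w$ steps apart are compared, we find the optimum in $2^{O(n\log n\log^4 w)}$ time, up to a polynomial factor. The algorithms work for any density measure.

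## 1 Introduction

Temporal networks are often recorded as a sequence of snapshots over one set of nodes. A group that is dense in one snapshot tends to reappear, slightly changed, in the others. Wickrama Arachchi and Tatti [1] model this with the problem JWDS: choose a node set for every snapshot so as to maximize the total density plus $\lambda$ times the sum of all pairwise Jaccard indices. They prove that JWDS is NP-hard and give two heuristics.

In this paper we ask how the cost of solving JWDS *exactly* depends on the number of snapshots. There are two evident methods for $k$ snapshots and $n$ nodes. We can try all $2^{nk}$ solutions. We can also guess how many snapshots choose each set and then solve a transportation problem, which takes up to $(k+1)^{2^n}$ guesses.

Two things stand in the way of doing better. The Jaccard matrix of the nonempty sets has full rank [2], so the score is not a function of a few linear statistics. Moreover, improving one snapshot at a time does not suffice.

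**Example 1.** Take four nodes $a,b,c,d$ and $\lambda=0.1$. Let $G_1$ have the single edge $ab$, and let $G_2,G_3,G_4$ each have the edges $ab$ and $cd$. Choosing $\{a,b\}$ in $G_1$ and $\{c,d\}$ elsewhere scores $2+0.3$, and every change of a single set lowers the score. Choosing $\{a,b\}$ everywhere scores $2+0.6$.

We show that JWDS can nevertheless be solved in $k^{O(n\log n)}$ time. The factor $\log n$ disappears when the optimal sets have comparable sizes, and in that case we prove a matching conditional lower bound. For polynomially many snapshots, the complexity of JWDS thus lies between $2^{\Omega(n\log n)}$ and $2^{O(n\log^2 n)}$. The method also covers both extensions proposed as future work in [1], namely time windows and other density measures.

The algorithm is short. In each of $O(\log k)$ rounds, all snapshots respond optimally to the current solution, after Gaussian noise has been added to the scores of the sets. The covariance of the noise is proportional to the Jaccard matrix, and its amplitude is halved in every round. A run ends with a few random changes, and we repeat it many times.

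The analysis rests on one property of the Jaccard index. Its feature space has exponential dimension, but a fixed subspace of dimension $n$ retains an $\Omega(1/\log n)$ fraction of the squared distance between any two sets. A Gaussian comparison inequality then shows that noise in all directions does little more harm than noise in these $n$ directions.

Section 2 defines the problem. We prove the lower bound in Section 3 and give the algorithms in Section 4. Section 5 discusses earlier work, and Section 6 lists what remains open.

## 2 Preliminary notation and problem definition

The input consists of graphs $G_i=(V,E_i)$ for $i\in[k]=\{1,\dots,k\}$, where $n=|V|\ge2$ and $k\ge2$. For nonempty $S,T\subseteq V$, the *density* and the *Jaccard index* are
$$d_i(S)=\frac{|E_i(S)|}{|S|}\qquad\text{and}\qquad J(S,T)=\frac{|S\cap T|}{|S\cup T|},$$
where $E_i(S)$ is the set of edges of $G_i$ inside $S$.

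**Problem 1 (JWDS [1]).** Given $G_1,\dots,G_k$ and a rational $\lambda>0$, find nonempty sets $\mathcal S=(S_1,\dots,S_k)$ maximizing
$$q(\mathcal S)=\sum_i d_i(S_i)+\lambda\sum_{i<j}J(S_i,S_j).$$

**Problem 2 (windowed JWDS).** Given also an integer $2\le w\le k$, maximize the score $q_w$ in which the second sum is restricted to pairs with $j-i\le w$.

Problem 1 is the case $w=k$. The excluded case $\lambda=0$ is solvable in polynomial time [3].

Our running times omit factors polynomial in the input length, and a randomized algorithm must succeed with probability at least $2/3$. The algorithms access $d_i$ only by evaluating it. Hence $d_i$ may be replaced by any rational-valued set function computable in $2^{O(n)}$ time.

We use two known results. The first is the Sudakov–Fernique inequality for non-centered vectors, due to Vitale [4]; see also [5, Theorem 1.2].

**Fact 1.** Let $(A_s)$ and $(B_s)$ be Gaussian vectors over the same finite index set. If $\mathrm E A_s=\mathrm E B_s$ and $\operatorname{Var}(A_s-A_t)\le\operatorname{Var}(B_s-B_t)$ for all $s,t$, then $\mathrm E\max_s A_s\le \mathrm E\max_s B_s$.

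The second is a standard consequence of the Exponential Time Hypothesis (ETH); see [6, Lemma 1]. We take ETH in the form that also rules out randomized algorithms.

**Fact 2.** Under ETH, there is $\gamma>0$ such that 3-colorability of graphs with $N$ nodes and maximum degree four cannot be decided in $2^{\gamma N}$ time.

## 3 Computational complexity

We first show that a factor $\log k$ in the exponent cannot be avoided.

**Proposition 1.** *Under ETH, there is $\varepsilon>0$ such that JWDS cannot be solved in $n^{\varepsilon n}$ time. This holds even if $k\le n^2$, every snapshot is a star with at most five edges together with isolated nodes, and all sets in an optimal solution have four or five nodes. In particular, these instances cannot be solved in $k^{o(n)}$ time.*

*Proof.* Let $\Gamma$ be a graph with $N$ nodes and maximum degree four, where $N$ is large. We express its 3-colorability as a quadratic maximization, turn that into an assignment problem, and realize the assignment problem with snapshots.

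*Step 1: a quadratic maximization.* Split the nodes of $\Gamma$ into $\lceil N/g\rceil$ groups of at most $g=\lfloor(\log_3N)/10\rfloor$ nodes. Call two distinct groups adjacent if an edge joins them. The number $\deg u$ of groups adjacent to a group $u$ is less than $\Delta=4g+1$.

Number the 3-colorings of each group by integers $0\le t<3^g$, and give coloring $t$ the *code* $t+2\cdot3^g t^2$. The sum of two codes determines $t+t'$ and $t^2+t'^2$. Hence it determines the two codes up to order.

Define a multigraph $H$ with two nodes $u^+,u^-$ for each group $u$. We call these nodes *labels*. For adjacent $u$ and $v$, add all four edges between $\{u^+,u^-\}$ and $\{v^+,v^-\}$. Join $u^+$ and $u^-$ by $2\Delta-\deg u$ parallel edges. All degrees in $H$ are at most $3\Delta$.

Orient the edges arbitrarily, and let $M$ be the incidence matrix, so that $(M^\top p)_e=p_x-p_y$ for $e=(x,y)$. Writing $p_{u^\pm}=s_u\pm a_u$, we have
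$$\|M^\top p\|^2=4\sum_{\{u,v\}\text{ adjacent}}(s_u-s_v)^2+8\Delta\sum_u a_u^2\ \le\ 8\Delta\sum_u(s_u^2+a_u^2)=4\Delta\|p\|^2. \tag{1}$$
The term containing $s_u-s_v$ is at most $8\sum_u s_u^2\deg u$. Thus equality holds if and only if all $s_u=0$.

A coloring defines the values $p_{u^\pm}=\pm a_u$, where $a_u$ is the code of its restriction to $u$. For an edge $e=(x,y)$ of $H$, consider the subgraph of $\Gamma$ induced by the one or two groups that $e$ touches. Let $R_e$ be the set of values $p_x-p_y$ over the proper colorings of this subgraph. Then $R_e\subseteq[-W,W]$, where $W=4\cdot27^g$. For $f\in\{-W,\dots,W\}^{E(H)}$, define
$$\Phi(f)=\|Mf\|^2-4\Delta\sum_e\bigl(f_e^2+[f_e\notin R_e]\bigr),$$
where the brackets denote an indicator. By (1), the squared operator norm of $M$ is at most $4\Delta$, so $\Phi\le0$. We claim that $\max\Phi=0$ if and only if $\Gamma$ is 3-colorable.

If $p$ comes from a proper coloring, then (1) is tight, so $MM^\top p=4\Delta p$. It follows that $\Phi(M^\top p)=0$.

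Conversely, assume $\Phi(f)=0$. Then $f_e\in R_e$ for all $e$, and $M^\top Mf=4\Delta f$. The vector $p=Mf/(4\Delta)$ satisfies $M^\top p=f$ and makes (1) tight, so $p_{u^\pm}=\pm a_u$ for some numbers $a_u$. The edges $u^+u^-$ show that $a_u$ is the code of a proper coloring of $u$.

Let $u$ and $v$ be adjacent, and call a pair of codes *compatible* if it properly colors $u\cup v$. The edges $u^+v^+$ and $u^+v^-$ show that $a_u-a_v$ is the difference of a compatible pair, and $a_u+a_v$ is the sum of a compatible pair. If $a_u\ne a_v$, then $(a_u,a_v)$ is the only pair of codes with this difference. If $a_u=a_v$, it is the only pair with this sum. In both cases $(a_u,a_v)$ is compatible, which proves the claim.

*Step 2: an assignment problem.* For each edge $e=(x,y)$, let
$$\theta_e(j)=-\Delta\bigl(j^2+[j\notin R_e]\bigr)-\tfrac W2(\deg_Hx-\deg_Hy)\,j .$$
This function takes integer values. It is concave on the integers, since the second difference of $j^2$ is $2$ and that of an indicator is at least $-2$.

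Create $2W$ *items* $i=(e,j)$, where $-W<j\le W$. Each must be assigned to $x$ or $y$, and then earns a bonus $\beta_i(x)$ or $\beta_i(y)$. We set
$$\beta_i(x)-\beta_i(y)=\theta_e(j)-\theta_e(j-1),$$
with the smaller bonus equal to zero. Every label occurs in $O(\Delta W)$ items, and the bonuses are integers of size $O(\Delta W)$. If item $i$ is assigned to $x_i$, and label $x$ receives $c_x$ items, we define the value of the assignment as
$$\sum_xc_x^2+4\sum_i\beta_i(x_i). \tag{2}$$

Suppose that $W+f_e$ of the items of $e=(x,y)$ go to $x$. By concavity, their best total bonus is $\theta_e(f_e)$ plus a constant. Also, $c_x=W\deg_Hx+(Mf)_x$. On substituting into (2), the terms involving $(\deg_Hx-\deg_Hy)f_e$ cancel, and the best value for a given $f$ is $\Phi(f)$ plus a constant. Hence an optimal assignment yields a maximizer of $\Phi$.

*Step 3: the snapshots.* Give each item $i$ a *helper* node $h_i$, so that items sharing a label have different helpers. Greedy coloring does this with $O(\Delta W)$ helpers. The node set $V$ consists of the labels, the helpers, one further helper $h_0$, and four nodes $O=\{o_1,o_2,o_3,o_4\}$. We create three kinds of stars.

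- For each item $i$ with labels $x,y$, an *item snapshot* has center $h_i$ and leaves $o_1,o_2,o_3,x,y$.
- For each item $i$ and each of its labels $x$, there are $5\beta_i(x)$ *fixed snapshots* with center $h_i$ and leaves $o_1,o_2,o_3,x$. We add fixed snapshots of the same form with center $h_0$ until all labels are leaves of equally many fixed snapshots.
- If $k'$ snapshots have been created so far, we add $1000k'$ *anchors* with center $o_4$ and leaves $o_1,o_2,o_3$.

Choose $\lambda$ so that $1000k'\lambda=12/25$. Then $\lambda k'<1/1050$.

In an optimal solution, every anchor chooses $O$. Indeed, $O$ has density $3/4$ in an anchor, and any other set has density at most $2/3$. If we replace all anchor sets by $O$, no Jaccard index between anchors decreases. Each changed anchor gains at least $1/12$ in density and loses at most $\lambda k'$ against the other snapshots.

Now consider the set $S$ of a non-anchor. The terms of the score that involve $S$ add up to
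$$F(S)=d(S)+\tfrac{12}{25}J(S,O)$$
plus a number in $[0,\lambda k']$. If $S$ misses the center, then $F(S)\le12/25$. Otherwise, suppose that $S$ consists of the center, $s$ of the nodes $o_1,o_2,o_3$, $t\le2$ leaves that are labels, $\delta\in\{0,1\}$ copies of $o_4$, and $m$ further nodes. Then
$$F(S)=\frac{s+t}{s+t+\delta+m+1}+\frac{12}{25}\cdot\frac{s+\delta}{5+t+m}.$$
This is nondecreasing in $s$ and nonincreasing in $m$, so it suffices to evaluate it for $(s,m)\in\{(3,0),(2,0),(3,1)\}$. All these values are below $1$, except when $(s,\delta,m)=(3,0,0)$. There, $t=0,1,2$ give
$$1.038,\qquad 1.04,\qquad 1.04-\tfrac1{1050}.$$
Since $\lambda k'<1/1050$, an optimal $S$ consists of $o_1,o_2,o_3$, the center, and exactly one leaf that is a label.

Solutions of this form correspond to assignments of the items. They all have the same densities and the same Jaccard terms involving anchors. If two non-anchor sets share $t\in\{0,1,2\}$ nodes outside $O$, their Jaccard index is
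$$\frac{3+t}{7-t}=\frac37+\frac5{21}\,t+\frac2{21}[t=2].$$

We sum this over all pairs of non-anchors. The number of pairs sharing a helper is constant. The number of pairs sharing a label is $\frac12\sum_xc_x^2$ plus a constant, because $\sum_xc_x$ is constant and all labels have equally many fixed snapshots. By the choice of helpers, two item snapshots never choose the same set, and the set of item $i$ equals that of exactly $5\beta_i(x_i)$ fixed snapshots. Therefore
$$q=\text{constant}+\frac{5\lambda}{42}\Bigl(\sum_xc_x^2+4\sum_i\beta_i(x_i)\Bigr).$$
By (2), solving this instance decides whether $\Gamma$ is 3-colorable.

Finally, $\Delta W=O(N^{0.3}\log N)$. Hence $n=\Theta(N/\log N)$ and $k=O(n(\Delta W)^2)$, which is at most $n^2$ for large $N$. The construction takes polynomial time and $n^{\varepsilon n}=2^{O(\varepsilon N)}$, so Fact 2 completes the proof. ∎

## 4 Algorithms

We solve a slightly more general problem, in which every set must belong to
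$$\mathcal F=\{S\subseteq V: a\le|S|\le b\}$$
for given integers $1\le a\le b\le n$. The original problems have $a=1$ and $b=n$. Throughout this section,
$$\kappa=15\ln(4b/a).$$

### 4.1 The effect of noise near an optimum

We begin with the property of the Jaccard index mentioned in the introduction.

**Lemma 1.** *There are unit vectors $\varphi(S)\in\mathbb R^D$ for $S\in\mathcal F$, where $D=n+|\mathcal F|$, such that $\langle\varphi(S),\varphi(T)\rangle=J(S,T)$ and*
$$\|\varphi(S)-\varphi(T)\|^2\le\kappa\,\|\psi(S)-\psi(T)\|^2,$$
*where $\psi(S)$ consists of the first $n$ coordinates of $\varphi(S)$.*

*Proof.* Write $s=|S|$, $t=|T|$ and $K(S,T)=|S\cap T|/(s+t)\le1/2$. Then
$$J(S,T)=\sum_{m\ge1}K(S,T)^m.$$
In $L^2(0,\infty)$, the functions $e_s(x)=e^{-sx}$ satisfy $\langle e_s,e_t\rangle=1/(s+t)$. By the Schur product theorem, $K$ and its entrywise powers are positive semidefinite.

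Let $\Lambda=\ln(4b/a)$. Let $\omega(x)=(\Lambda x)^{-1/2}$ on $[1/(4b),1/a]$, and $\omega(x)=0$ elsewhere. This function has norm one. Put $g(s)=\langle e_s,\omega\rangle$ and $\psi(S)=g(s)\mathbf 1_S$. Then
$$J(S,T)-\langle\psi(S),\psi(T)\rangle=|S\cap T|\Bigl(\frac1{s+t}-g(s)g(t)\Bigr)+\sum_{m\ge2}K(S,T)^m .$$
The expression in parentheses is the Gram matrix of the projections of the $e_s$ onto $\omega^\perp$. Hence the right-hand side is positive semidefinite. Write it as the Gram matrix of vectors $\chi(S)\in\mathbb R^{|\mathcal F|}$, and set $\varphi=(\psi,\chi)$.

For $a\le s\le b$, integrating only over $[1/(4s),1/s]$ gives $g(s)\ge e^{-1}(\Lambda s)^{-1/2}$. Therefore
$$\|\psi(S)-\psi(T)\|^2\ge\frac1{e^2\Lambda}\Bigl(\frac{|S\setminus T|}s+\frac{|T\setminus S|}t\Bigr)\ge\frac{1-J(S,T)}{e^2\Lambda}=\frac{\|\varphi(S)-\varphi(T)\|^2}{2e^2\Lambda},$$
and $2e^2<15$. ∎

Fix a maximizer $\mathcal X=(X_1,\dots,X_k)$ of $q_w$ over $\mathcal F^k$. Let $N(i)=\{j\in[k]:|i-j|\le w\}$, which includes $i$. For $B\subseteq[k]$, write $\varphi_B(\mathcal S)=\sum_{j\in B}\varphi(S_j)$. Define
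$$h_i(S)=d_i(S)/\lambda+\langle\varphi_{N(i)}(\mathcal X),\varphi(S)\rangle,\qquad r_i(S)=h_i(X_i)-h_i(S).$$
We call $r_i(S)$ the *regret* of $S$, and write $r_B(\mathcal S)=\sum_{i\in B}r_i(S_i)$. A *block* is an interval of at most $w$ indices. In Problem 1, all of $[k]$ is a block.

Optimality forces the regret to grow quadratically as we move away from $\mathcal X$.

**Lemma 2.** *For every block $B$ and all sets $S_i\in\mathcal F$, $i\in B$,*
$$r_B(\mathcal S)\ge\tfrac12\|\varphi_B(\mathcal S)-\varphi_B(\mathcal X)\|^2 .$$
*In particular, $r_i(S)\ge1-J(S,X_i)\ge|S\triangle X_i|/n$.*

*Proof.* We have
$$\frac{q_w(\mathcal S)}\lambda=\sum_i\frac{d_i(S_i)}\lambda+\frac12\sum_i\sum_{j\in N(i)}\langle\varphi(S_i),\varphi(S_j)\rangle-\frac k2 .$$
Starting from $\mathcal X$, replace $X_i$ by $S_i$ for all $i\in B$. Since $B\subseteq N(i)$ for $i\in B$, this expression changes by
$$-r_B(\mathcal S)+\tfrac12\|\varphi_B(\mathcal S)-\varphi_B(\mathcal X)\|^2.$$
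The change cannot be positive. For the second claim, take $B=\{i\}$. ∎

A *response* of snapshot $i$ to a vector $z\in\mathbb R^D$ is a set that maximizes
$$d_i(S)/\lambda+\langle z,\varphi(S)\rangle$$
over $\mathcal F$, up to an additive error of $1/k$. The error is allowed only so that finite precision suffices.

The next lemma is the main step. The noise in it can have expected squared length $D\sigma^2$, which is exponential in $n$, yet the regret that it causes is only $O(\kappa n\sigma^2)$.

**Lemma 3.** *Let $B$ be a block and $\sigma^2\ge1/n$. For $i\in B$, let $\xi_i\sim\mathcal N(0,\sigma_i^2I_D)$ with $\sigma_i\le\sigma$, and let $S_i$ be a response to $\varphi_{N(i)}(\mathcal X)+\xi_i$. The vectors $\xi_i$ may depend on each other arbitrarily. Then*
$$\mathrm E\,r_B(\mathcal S)\le3\kappa n\sigma^2 .$$

*Proof.* Write $v_i(S)=\varphi(S)-\varphi(X_i)$ and $u_i(S)=\psi(S)-\psi(X_i)$. Comparing the response with $X_i$ gives $r_i(S_i)\le\langle\xi_i,v_i(S_i)\rangle+1/k$. Doubling this inequality and subtracting $r_i(S_i)$, we get
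$$r_i(S_i)\le\max_{S\in\mathcal F}\bigl(2\langle\xi_i,v_i(S)\rangle-r_i(S)\bigr)+2/k .$$

Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$. By Lemma 1 and Fact 1, the expectation of this maximum is at most
$$\mathrm E\max_{S\in\mathcal F}\bigl(2\sigma\sqrt\kappa\,\langle\zeta,u_i(S)\rangle-r_i(S)\bigr).$$
We use the *same* $\zeta$ for every $i$. The sum of the maxima is then a single maximum over sequences $\mathcal Y\in\mathcal F^B$:
$$\mathrm E\,r_B(\mathcal S)\le2+\mathrm E\max_{\mathcal Y}\Bigl(2\sigma\sqrt\kappa\,\Bigl\langle\zeta,\sum_{i\in B}u_i(Y_i)\Bigr\rangle-r_B(\mathcal Y)\Bigr).$$

For a given $\mathcal Y$, put $x=\|\sum_{i\in B}v_i(Y_i)\|$. Then $\|\sum_{i\in B}u_i(Y_i)\|\le x$, and $r_B(\mathcal Y)\ge x^2/2$ by Lemma 2. The expression being maximized is thus at most
$$2\sigma\sqrt\kappa\,\|\zeta\|\,x-x^2/2\le2\kappa\sigma^2\|\zeta\|^2.$$
Hence $\mathrm E\,r_B(\mathcal S)\le2+2\kappa n\sigma^2\le3\kappa n\sigma^2$. ∎

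### 4.2 Comparing all pairs of snapshots

We now let $w=k$. One run of our method is given in Algorithm 1.

> **Algorithm 1:** Anneal$(G_1,\dots,G_k,\lambda,a,b)$
>
> 1. Set $T=1+\lceil\log_2k\rceil$, and pick any $\mathcal S^0\in\mathcal F^k$.
> 2. For $t=1,\dots,T$:
>    - set $\sigma_t=2^{T-t}/\sqrt n$;
>    - draw $z_t\sim\mathcal N\bigl(\varphi_{[k]}(\mathcal S^{t-1}),\,\sigma_t^2I_D\bigr)$;
>    - for every $i$, let $S_i^t$ be a response of snapshot $i$ to $z_t$.
> 3. For every $i$ and $v\in V$, independently flip the membership of $v$ in $S_i^T$ with probability $1/k$.
> 4. Return the resulting sets.

The vectors $\varphi(S)$ need not be computed. The algorithm uses $z_t$ only through the numbers
$$\langle z_t,\varphi(S)\rangle=\sum_jJ(S,S_j^{t-1})+\sigma_tZ(S),$$
where $Z$ is a centered Gaussian vector indexed by $\mathcal F$ with covariance matrix $J$. This matrix is rational, so an $LDL^\top$ factorization lets us sample $Z$ to the precision that a response requires. We find the responses by scanning $\mathcal F$. One run therefore takes $2^{O(n)}$ time, up to a polynomial factor. We regard rounding and tie-breaking as part of a fixed, possibly randomized, rule for selecting responses. The analysis holds for any such rule.

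**Proposition 2.** *Anneal returns any given maximizer of $q$ over $\mathcal F^k$ with probability at least $k^{-O(\kappa n)}$. Hence a maximizer can be found in $k^{O(n\log(2b/a))}$ time. In particular, JWDS can be solved in $k^{O(n\log n)}$ time.*

*Proof.* Let $\mathcal X$ be the maximizer. Write $\mu=\varphi_{[k]}(\mathcal X)$ and $m_t=\varphi_{[k]}(\mathcal S^{t-1})$.

Let $P$ be the distribution of everything generated in Step 2. We compare it with the distribution $Q$ of a *guided* run. The guided run draws each $z_t$ from $\mathcal N(\mu,\sigma_t^2I_D)$, independently of the past, and selects responses by the same rule. Then
$$\ln\frac{dQ}{dP}=\sum_{t=1}^T\frac{\|z_t-m_t\|^2-\|z_t-\mu\|^2}{2\sigma_t^2}.$$
Under $Q$, the vector $z_t-\mu$ is centered and independent of $m_t$, so
$$\mathrm E_Q\ln\frac{dQ}{dP}=\sum_{t=1}^T\frac{\mathrm E_Q\|m_t-\mu\|^2}{2\sigma_t^2}. \tag{3}$$

Any two vectors $\varphi(S)$ are at distance at most $\sqrt2$, and $\sigma_1^2\ge k^2/n$. Thus the first term of (3) is at most $n$.

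Under $Q$, Lemma 3 applies in every round and gives $\mathrm E_Q\,r_{[k]}(\mathcal S^t)\le3\kappa n\sigma_t^2$. By Lemma 2, each term of (3) with $t\ge2$ is therefore at most
$$\frac{\mathrm E_Q\,r_{[k]}(\mathcal S^{t-1})}{\sigma_t^2}\le\frac{3\kappa n\sigma_{t-1}^2}{\sigma_t^2}=12\kappa n.$$
So (3) is at most $12\kappa nT$.

Let $U=\sum_i|S_i^T\triangle X_i|$. Lemma 2 gives
$$\mathrm E_QU\le n\,\mathrm E_Q\,r_{[k]}(\mathcal S^T)\le3\kappa n.$$
Given $\mathcal S^T$, Step 3 produces $\mathcal X$ with probability
$$\pi=k^{-U}(1-1/k)^{nk-U}\ge k^{-U}4^{-n}.$$
By Jensen's inequality, the actual run returns $\mathcal X$ with probability
$$\mathrm E_P\,\pi=\mathrm E_Q\Bigl[\pi\,\frac{dP}{dQ}\Bigr]\ge\exp\Bigl(\mathrm E_Q\ln\pi-\mathrm E_Q\ln\frac{dQ}{dP}\Bigr)\ge\exp\bigl(-3\kappa n\ln k-n\ln4-12\kappa nT\bigr).$$

Call the last quantity $p$. It is $k^{-O(\kappa n)}$. We perform $\lceil2/p\rceil$ independent runs and keep the best output that lies in $\mathcal F^k$. This is a maximizer with probability at least $1-e^{-2}$. ∎

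Suppose that some optimal solution of JWDS satisfies $\max_i|X_i|\le\rho\min_i|X_i|$ for a given $\rho\ge1$. This holds, for instance, if its pairwise Jaccard indices are at least $1/\rho$. Trying every $a$ with $b=\min(n,\lfloor\rho a\rfloor)$ then finds an optimum in $k^{O(n\log(2\rho))}$ time. The instances of Proposition 1 have $\rho=5/4$. So for every constant $\rho\ge5/4$, the bound $k^{O(n)}$ is optimal under ETH, up to the constant in the exponent.

Since a run has only one output, Proposition 2 also shows that every instance of JWDS has at most $k^{O(n\log n)}$ optimal solutions.

### 4.3 Comparing snapshots within a window

Dynamic programming over the last $w$ sets solves Problem 2 in $2^{n(w+1)}$ time. Anneal does not apply directly, because different snapshots now respond to different sums. We assemble these sums from dyadic pieces.

**Proposition 3.** *Windowed JWDS can be solved in $2^{O(n\log n\log^4w)}$ time.*

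*Proof.* Take $a=1$ and $b=n$, and fix a maximizer $\mathcal X$. Let $\ell=\lfloor\log_2w\rfloor$, $L=2^\ell$, $T=\ell+1$ and $\sigma_t=2^{T-t}/\sqrt n$.

Cut $[k]$ into consecutive *segments* $B_1,B_2,\dots$ of length $L$, the last possibly shorter. Let $\mathcal I$ be the family of intervals $\{m2^j+1,\dots,(m+1)2^j\}\subseteq[k]$ with $m$ an integer and $0\le j\le\ell$. We use three properties.

- Segments and members of $\mathcal I$ are blocks. Each member of $\mathcal I$ lies in one segment, and each index lies in at most $T$ members.
- Each $N(i)$ has a partition $\mathcal I(i)$ into at most $2\ell+3\le3T$ members of $\mathcal I$. Indeed, $|N(i)|<4L$, so the maximal members inside $N(i)$ include at most three of length $L$ and two of each smaller length.
- If $i\in B_c$, then $N(i)\subseteq B_{c-2}\cup\dots\cup B_{c+2}$, since $w<2L$.

Fix a segment $B_c$. We describe a run that tries to recover $\mathcal X$ on $B_c$. Let $A_t$ be the union of the segments $B_{c'}$ with $|c'-c|\le2(T-t)$. Then $A_T=B_c$, and $N(i)\subseteq A_{t-1}$ for all $i\in A_t$.

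Start with arbitrary sets $S_i^0$ for $i\in A_0$. In round $t=1,\dots,T$, independently draw
$$z_{t,I}\sim\mathcal N\bigl(\varphi_I(\mathcal S^{t-1}),\sigma_t^2I_D\bigr)$$
for every $I\in\mathcal I$ contained in $A_{t-1}$. For $i\in A_t$, let $S_i^t$ be a response to $\sum_{I\in\mathcal I(i)}z_{t,I}$. After round $T$, flip every membership in the sets $S_i^T$, $i\in B_c$, independently with probability $1/L$.

Let $P$ be the distribution of the $T$ rounds. Let $Q$ be that of the guided run, in which $z_{t,I}$ has mean $\varphi_I(\mathcal X)$. As in (3),
$$\mathrm E_Q\ln\frac{dQ}{dP}=\sum_{t=1}^T\ \sum_{I\in\mathcal I,\ I\subseteq A_{t-1}}\frac{\mathrm E_Q\|\varphi_I(\mathcal S^{t-1})-\varphi_I(\mathcal X)\|^2}{2\sigma_t^2}. \tag{4}$$
Under $Q$, snapshot $i$ responds to $\varphi_{N(i)}(\mathcal X)$ plus isotropic Gaussian noise of variance at most $3T\sigma_t^2$ per coordinate. By Lemma 3, every segment $B\subseteq A_t$ satisfies
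$$\mathrm E_Q\,r_B(\mathcal S^t)\le9\kappa nT\sigma_t^2. \tag{5}$$

Consider the terms of (4) that belong to one round $t$ and one segment $B$. For $t=1$, they add up to at most
$$\sum_{I\subseteq B}|I|^2/\sigma_1^2\le TL^2/\sigma_1^2=Tn.$$
For $t\ge2$, we use Lemma 2, the nonnegativity of regrets, and (5). The terms add up to at most
$$\sum_{I\subseteq B}\frac{\mathrm E_Q\,r_I(\mathcal S^{t-1})}{\sigma_t^2}\le\frac{T\,\mathrm E_Q\,r_B(\mathcal S^{t-1})}{\sigma_t^2}\le36\kappa nT^2 .$$
There are $T$ rounds with at most $4T+1$ segments each, so (4) is $O(\kappa nT^4)$.

By Lemma 2 and (5), the distance $U=\sum_{i\in B_c}|S_i^T\triangle X_i|$ satisfies $\mathrm E_QU\le9\kappa nT$. Since $L\ge2$, the final flips produce $\mathcal X$ on $B_c$ with conditional probability at least $L^{-U}4^{-n}$. Jensen's inequality, applied as in Proposition 2, shows that the run succeeds with probability at least $p=2^{-O(\kappa nT^4)}$.

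For each segment, perform $\lceil\ln(3k)/p\rceil$ runs and list the outputs that consist of nonempty sets. With probability at least $2/3$, every list contains the restriction of $\mathcal X$ to its segment.

Every term of $q_w$ lies within three consecutive segments. We can therefore find the best choice of one entry per list by dynamic programming, with the entries of the last two segments as the state. This takes time polynomial in the input length and in the length of the lists. ∎

## 5 Related work

**Dense subgraphs in graph sequences:** The densest subgraph of one graph can be found in polynomial time [3]. The same holds for a common subgraph that maximizes the sum of densities [7], while maximizing the minimum density is hard even to approximate [8]. JWDS was introduced in [1], and the journal version of that paper also studies a hard constraint on the pairwise Jaccard indices. We know of no earlier exact algorithm for JWDS that improves on enumeration. Step 3 of our lower bound adapts the stars and anchor snapshots from the NP-hardness proof in [1].

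**Convex maximization:** Gower [9] showed that the Jaccard matrix is positive semidefinite, and the geometric series in Lemma 1 is the classical way to see this. JWDS is thus a convex combinatorial maximization problem. The general algorithms for such problems have the dimension in the exponent [10], and here the dimension is exponential in $n$ [2].

Positive semidefiniteness alone cannot give Proposition 2 for arbitrary functions $d_i$. If we name the labels of Section 3 by subsets of $O(\log N)$ nodes, then maximizing (2) is a problem of the same form with similarity $[S=T]$. A $k^{\mathrm{poly}(n)}$ algorithm for it would decide 3-colorability in quasi-polynomial time.

**Lower bounds:** Grouping the nodes of a bounded-degree coloring instance is a known technique; see [6]. Maximizing the Euclidean norm over a zonotope was recently shown to be W[1]-hard in the dimension, with ETH lower bounds [11, 12]. Problem (2) is a relative of that problem. To embed it in JWDS, we need very restricted generators, namely differences of two coordinate vectors, and we need each coordinate to occur in few of them.

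**Gaussian perturbations:** Optimizing a randomly perturbed objective is the basis of perturb-and-MAP sampling [13]. The closest idea to our analysis is due to Eldan [14], who uses the Gaussian width of a set of gradients to approximate a Gibbs measure by a mixture of product measures. We instead bound a localized width by using the optimality of $\mathcal X$, and apply the bound at every scale to reach the exact optimum. The doubling step in Lemma 3 is the offset argument from least squares regression [15]. Bounding a probability from below by a change of measure and Jensen's inequality is standard.

## 6 Concluding remarks

We showed that the exponent of the exact complexity of JWDS grows only logarithmically with the number of snapshots. The problem can be solved in $k^{O(n\log n)}$ time in general, and in $k^{O(n)}$ time when the optimal sets have comparable sizes. The latter bound is optimal under ETH. For the windowed problem, the exponent is polylogarithmic in the window length. These are worst-case results with large constants, and we do not propose the algorithms as practical replacements for the heuristics of [1].

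Three questions remain. First, when the set sizes vary widely, our bounds differ by a factor $\log n$ in the exponent, which comes from Lemma 1. Second, we do not know how to derandomize the algorithms. Third, Lemma 2 implies that identical snapshots receive identical sets in an optimum of JWDS. Merging them gives a running time that is polynomial in $k$ and doubly exponential in $n$. It is open whether $2^{\mathrm{poly}(n)}\mathrm{poly}(k)$ time is possible.
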